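\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}[thm]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Linear mean download time at every arrival rate for decentralized P2P file sharing with non-altruistic peers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A file of $k$ chunks is shared by one seed and a stream of peers, who arrive empty at Poisson rate $\lambda$, attempt one download per unit time on average, and leave as soon as they finish. O\u{g}uz, Anantharam and Norros proved that this system is stable under the common chunk protocol, in which every decision is based on at most three randomly sampled peers. We prove that under the same protocol the mean steady-state sojourn time is at most $Ck$ for all $k\ge2$ and all $\lambda>0$, where $C$ is an absolute constant. For $\lambda\ge k^{-1/6}$ and any fixed $\epsilon>0$ it is $k+O(k^{5/6+\epsilon})$, uniformly in $\lambda$. No protocol in this model can achieve less than $k$. To our knowledge, earlier sojourn time bounds that are uniform in $\lambda$ for such systems required global chunk counts and were not linear in $k$.
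\end{abstract}

\section{Introduction}
In a peer-to-peer (P2P) network every downloader is also a server, so capacity grows together with demand. One therefore hopes for two things from a file sharing protocol. The population should be stable however large the arrival rate $\lambda$ is, and the time needed to collect the $k$ chunks of the file should be set by a peer's own download speed rather than by $\lambda$.

Even the first property can fail. If peers take any useful chunk from random contacts and leave on completion, one chunk becomes rare and the system is unstable once $\lambda$ exceeds the upload rate of the seed \cite{HZ}. Stability returns if peers remain for a short time after finishing \cite{ZH}. Massouli\'e and Vojnovi\'c \cite{MV} found sojourn times that are asymptotically optimal in $k$, but they worked in a deterministic large population limit in which a server gives every newcomer its first chunk.

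Local sampling rules remove the need for such help. A rule based on three samples was proposed and studied in \cite{Re,NRE}. O\u{g}uz, Anantharam and Norros \cite{OAN} introduced a variant, the \emph{common chunk protocol}, and proved it positive recurrent for all $k$ and $\lambda$. Their later paper \cite{OAN2} establishes stability of the original rule as well. For $\lambda\ge 1/(3k)$, the main theorem of \cite{OAN} gives a negative drift once the population exceeds a threshold that is doubly exponential in $\lambda k^4$. The mean sojourn time is left there as a question.

Sojourn time bounds have since been obtained for protocols that know how many copies of each chunk the whole network holds, in closely related models where the seed pushes chunks at a fixed rate. Reddyvari, Parag and Shakkottai \cite{RPS} proved a bound independent of $\lambda$ for mode-suppression, and studied its sampling-based versions mainly by simulation. Khan, Moharrami and Subramanian \cite{KMS} proved such a bound, under a mild additional assumption, for rarest-first with probabilistic mode-suppression. Their bound is a polynomial of degree six in $k$, whereas their simulations show linear growth. We know of no earlier bound that is uniform in $\lambda$ for a rule using a bounded number of samples.

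We show here that the unmodified common chunk protocol has both of the desired properties. Its mean steady-state sojourn time $W$ satisfies
\[
 k\le W\le Ck
 \qquad\text{and}\qquad
 W\le k+C_\epsilon k^{\epsilon}\left(k^{5/6}+k^{3/4}\lambda^{-1/2}\right)
\]
for all $k\ge2$, $\lambda>0$ and $\epsilon>0$ (Theorems \ref{main} and \ref{sharp}). Here $C$ is absolute and $C_\epsilon$ depends only on $\epsilon$. The lower bound holds for every protocol in the model. Thus the order of $W$ is always optimal, and for $\lambda$ bounded away from zero so is the leading constant as $k\to\infty$. We also replace the doubly exponential threshold of \cite{OAN} by one of order $1+\lambda k$. Our constants are very large, and we have not tried to reduce them.

Sections \ref{model} and \ref{solution} recall the model and the protocol. The proof is in section \ref{proof}, and it does not assume the stability theorem of \cite{OAN}. It does use two ideas from that paper: the departure rule protects a rare chunk, and a Lyapunov function should reward the accumulation of newcomers while a chunk is rare. As in \cite{RPS,KMS}, we pass from drift inequalities to stationary means by a standard moment bound. The two new ingredients are a polynomial Lyapunov function that bounds the number of copies of each chunk from below, and an estimate showing that few peers can lack the same large set of chunks. Section \ref{performance} treats individual sojourn times and two variants of the protocol.

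\section{Problem definition}\label{model}
We use the model of \cite{OAN}, with $k\ge2$ chunks.
\begin{itemize}
\item One seed holds the whole file and never leaves.
\item Other peers arrive with no chunks, in a Poisson process of rate $\lambda>0$. Each leaves at the moment it obtains its last chunk.
\item Each of these peers has an independent Poisson clock of rate $1$. When the clock rings, the peer draws at most three samples, uniformly and with replacement, from the whole population, including the seed and itself.
\item It may then download, instantaneously, one chunk that it lacks and that occurs in the sample.
\end{itemize}
Write $S$ for the size of the population, counting the seed. When the system is positive recurrent, $\E$ denotes expectation in the steady state. By Little's law the mean sojourn time is
\[ W=\E[S-1]/\lambda . \]
No peer can leave before its clock has rung $k$ times, so $W\ge k$ under any rule.

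Throughout, $\Lambda=1+\lambda k$ and logarithms are natural. The letter $C$ denotes a positive absolute constant whose value may change from line to line. Constants written $C_n$ or $C_\epsilon$ depend only on the subscript.

\section{Solution: Common chunk protocol}\label{solution}
The \emph{deficit} $d(u)$ of a peer $u$ is the number of chunks it lacks. We call $u$ \emph{empty} if $d(u)=k$, \emph{intermediate} if $2\le d(u)\le k-1$, and \emph{terminal} if $d(u)=1$. The numbers of such peers are $S_0$, $B$ and $T$ respectively, so that $S=1+S_0+B+T$. We also write
\begin{itemize}
\item $S_i$ for the number of holders of chunk $i\in\{1,\dots,k\}$, counting the seed, and $M=\min_{1\le i\le k}S_i\ge1$;
\item $\bar T_i$ for the number of terminal peers that lack chunk $i$;
\item $r_j$ for the total rate of downloads by peers of deficit $j$, and $r=\sum_{j=1}^k r_j$.
\end{itemize}

\begin{defn}
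A \emph{match} is a chunk that occurs in the sample and that the sampling peer lacks. In a sample of three, a match is \emph{rare} if it occurs exactly once. Occurrences are counted with multiplicity.
\end{defn}

The protocol of \cite{OAN} is the following.
\begin{itemize}
\item An empty peer draws three samples and downloads a uniformly chosen rare match, if there is one.
\item An intermediate peer draws one sample and downloads a uniformly chosen match, if there is one.
\item A terminal peer draws three samples. It downloads its last chunk if that chunk is a match and each of the other $k-1$ chunks occurs at least twice.
\end{itemize}

The numbers of peers with each chunk profile form a Markov process. It does not explode, because each peer causes at most $k+1$ transitions. It is irreducible, because a peer that samples only itself and the seed can collect the chunks in any order. Let $q(\mathbf x,\mathbf x')$ be its transition rates.

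\begin{defn}
The \emph{drift} of a function $V$ of the state is
\[ \Delta V(\mathbf x)=\sum_{\mathbf x'\ne\mathbf x}q(\mathbf x,\mathbf x')\,\bigl(V(\mathbf x')-V(\mathbf x)\bigr). \]
For functions $f,g$ of the state, we write $f\preceq g$ if there is a function $V\ge0$ such that $\Delta V\le g-f$ in every state.
\end{defn}

A pointwise inequality $f\le g$ implies $f\preceq g$. Such relations can be chained, added, and multiplied by positive constants, since the corresponding functions $V$ can be added and scaled. This lets us assemble a Lyapunov function one term at a time. We use the following standard criterion \cite{MT}.

\begin{thm}[Foster--Lyapunov and moment bound]\label{foster}
Consider an irreducible, non-explosive Markov process on a countable set, with finitely many transitions out of each state.
\begin{enumerate}
\item[(a)] If some $L\ge0$ has $\Delta L\le-1$ outside a finite set, the process is positive recurrent.
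\item[(b)] If the process is positive recurrent, $f,g\ge0$ and $f\preceq g$, then $\E f\le\E g$.
\end{enumerate}
\end{thm}

Part (b) requires no integrability of $V$. Indeed, Dynkin's formula with localization gives $\E_{\mathbf x}\int_0^t f\le V(\mathbf x)+\E_{\mathbf x}\int_0^t g$ for the process started at $\mathbf x$, and one divides by $t$ and lets $t\to\infty$.

\section{Proof of stability and of the sojourn time bounds}\label{proof}
We divide the states according to whether every chunk has enough copies. For a parameter $\rho\in(0,1]$, to be chosen later, put
\[ \mu=\max(1,\lambda/\rho),\qquad G=\{M\ge\mu\}. \]
Note that $\lambda/\mu\le\min(\rho,\lambda)$. On $G$ we will bound the numbers of empty, terminal and intermediate peers separately. Lemma \ref{rare} will show that the states outside $G$ contribute little. We start from the fact that each peer passes through each deficit exactly once.

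\begin{lem}\label{flux}
For $1\le j\le k$, we have $r_j\preceq\lambda$ and $Sr_j\preceq2\lambda S$.
\end{lem}
\begin{IEEEproof}
Let $P$ be the number of peers of deficit at least $j$. Then $\Delta P=\lambda-r_j$. An arrival raises $SP$ by $S+P+1\le2S$. A download by a peer of deficit $j$ lowers $SP$ by at least $S$, and no other download raises it. Hence $\Delta(SP)\le2\lambda S-Sr_j$.
\end{IEEEproof}

\begin{lem}\label{ends}
In every state,
\begin{equation}\label{endrates}
 r_k\ge\Bigl(\frac{S_0}{S}\Bigr)^3M,\qquad
 r_1\ge\frac1{72}\Bigl(\frac TS\Bigr)^3\min(T,M).
\end{equation}
Consequently $(S_0+T)\one_G\preceq C\rho^{1/3}S+\mu$.
\end{lem}
\begin{IEEEproof}
At least $M$ members of the population are not empty. A sample consisting of one of them and two empty peers gives an empty peer a rare match. This proves the first inequality.

For the second, suppose first that $\bar T_i\ge T/6$ for some $i$. A terminal peer lacking $i$ leaves if it samples two such peers and one holder of $i$. Therefore
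\[ r_1\ge3\bar T_i^3S_i/S^3\ge(T/S)^3M/72 . \]
Suppose instead that $\bar T_i<T/6$ for all $i$. Any terminal peer leaves if it samples three terminal peers whose missing chunks are distinct. This has probability at least $(T^3-3T\sum_i\bar T_i^2)/S^3\ge T^3/(2S^3)$, so $r_1\ge(T/S)^3T/2$.

Now let $\gamma=\rho^{1/3}$ and consider a state in $G$. By (\ref{endrates}), $S_0>\gamma S$ implies $S_0\le Sr_k/(\gamma^2\mu)$, and $T>\max(\gamma S,\mu)$ implies $T\le72Sr_1/(\gamma^2\mu)$. Lemma \ref{flux} and $\lambda/\mu\le\gamma^3$ then give
\[
 (S_0+T)\one_G\le2\gamma S+\mu+\frac{72S(r_1+r_k)}{\gamma^2\mu}\preceq290\gamma S+\mu .
\]
\end{IEEEproof}

The next lemma says that a chunk seldom has far fewer than $\sqrt{\lambda S}$ copies. For an integer $n\ge1$ put
\[ h_n=S+\Lambda^{2n+1}S^{-2n}. \]

\begin{lem}\label{rare}
For every integer $n\ge1$ and every chunk $i$,
\begin{equation}\label{rare1}
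 S\left(\frac{\lambda(S+\Lambda)}{S_i^2}\right)^{n}\preceq C_nh_n .
\end{equation}
Consequently
\begin{equation}\label{rare2}
 S\left(\frac{\rho^2(S+\Lambda)}{\lambda}\right)^{n}\one_{G^c}\preceq C_nkh_n .
\end{equation}
\end{lem}
\begin{IEEEproof}
Define the following constants, which depend only on $n$:
\[
 \beta=n+2,\qquad\alpha=\frac1{64\beta},\qquad k_n=1+e^{3/\alpha},\qquad
 \delta=\frac1{576\beta k_n},\qquad K=\frac{144\beta}{\delta}.
\]
Give each peer $u$ that lacks chunk $i$ a credit $c(d(u))$, where
\[ c(d)=\min(3,\alpha\log d)\quad(1\le d\le k-1),\qquad c(k)=3 . \]
Terminal peers have credit zero. Let $\Gamma$ be the total credit, and set
\[
 R=S+K\Lambda,\qquad U=R+(\delta R-\Gamma)^+,\qquad V=\frac{U^\beta}{S_i^{2n}},\qquad p=\frac{S_i}{S}.
\]
We claim that in every state
\begin{equation}\label{claim}
 \Delta V\le V\left(-\frac\lambda U+C_np^2\right).
\end{equation}

Let $Y$ be the number of non-terminal peers that lack $i$, and let $g$ be the sum of $1/d(u)$ over these peers. Then
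\[
 g\ge Y/k,\qquad 3S_0\le\Gamma\le3Y,\qquad R\le U\le2R,\qquad\delta R\ge6 .
\]
An arrival raises $U$ by at most $1$, a departure lowers it, and any other download raises it by at most $3$. Since $U\ge3\beta$,
\begin{equation}\label{step}
 (1+x/U)^\beta\le1+2\beta x/U\qquad(0\le x\le3).
\end{equation}

A departure can increase $V$ only if the departing peer already held $i$, which requires $S_i\ge2$. Such a peer must see $i$ twice in its sample, so these departures have total rate at most $3(S_i-1)p^2$. By convexity, each multiplies $V$ by at most
\[ \Bigl(1+\frac1{S_i-1}\Bigr)^{2n}\le1+\frac{4^n}{S_i-1}. \]
Departures therefore contribute at most $3\cdot4^np^2V$ to $\Delta V$.

Suppose that $p>\delta$. The remaining transitions have total rate at most $\lambda+S\le U$, and none of them lowers $S_i$. By (\ref{step}) they contribute at most $6\beta V$. As $\lambda/U\le1<p^2/\delta^2$, the claim (\ref{claim}) follows.

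Suppose now that $p\le\delta$. Apart from departures, four kinds of transition can change $V$.
\begin{itemize}
\item \emph{A non-terminal peer downloads $i$.} An intermediate peer $u$ lacking $i$ does so at rate at least $p/d(u)$. An empty peer does so at rate at least $3p(1-p)^2/k\ge p/k$. The total rate is thus at least $pg$. Since $S_i/U\le\delta\le1/(24\beta)$, each such download multiplies $V$ by at most
\[
 \Bigl(1+\frac{6\beta}U\Bigr)\frac{S_i}{S_i+1}
 \le\Bigl(1+\frac1{4S_i}\Bigr)\Bigl(1-\frac1{2S_i}\Bigr)\le1-\frac1{4S_i}.
\]
The contribution is at most $-gV/(4S)$.

\item \emph{An intermediate peer $u$ lacking $i$ downloads another chunk.} This happens at rate at most $1$, and the credit of $u$ falls by at most $2\alpha/d(u)$. By (\ref{step}), the total contribution is at most $4\alpha\beta gV/U\le gV/(16S)$.

\item \emph{An empty peer downloads a chunk other than $i$.} If $k\ge k_n$, then $c(k-1)=3$ and $V$ does not change. Let $k<k_n$. Then $V$ can change only if $\Gamma<\delta R+3$, and in that case $S_0\le\delta U$. There is no rare match when all three samples are terminal peers lacking $i$, and the rest of the population has size $S_i+Y$. So the total rate is at most $3S_0(S_i+Y)/S$. Using $S_i\le\delta U$, $S_0\le\delta U$ and $S_0\le Y\le k_ng$, we bound the contribution by
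\[
 \frac{18\beta S_0(S_i+Y)}{US}\,V\le\frac{18\beta\delta(S_0+Y)}{S}\,V
 \le\frac{36\beta\delta k_ng}{S}\,V=\frac{gV}{16S}.
\]

\item \emph{A peer arrives.} If $\Gamma+3\le\delta R$, then $U$ changes by $1+\delta-3\le-1$, and the contribution is at most $-\lambda V/U$. Otherwise $3Y\ge\Gamma>\delta R/2$. Since $R\ge S$ and $U\ge K\lambda k$, this gives
\[ \frac gS\ge\frac{\delta}{6k}\ge\frac{24\beta\lambda}{U}. \]
By (\ref{step}) the contribution is then at most $2\beta\lambda V/U\le-\lambda V/U+gV/(8S)$.
\end{itemize}
The coefficients of $gV/S$ add up to at most $-\frac14+\frac1{16}+\frac1{16}+\frac18=0$. This proves (\ref{claim}).

Put $\xi=\lambda U/S_i^2$ and multiply (\ref{claim}) by $\lambda^{n-1}$. For $y\ge0$ we have $\xi^{n-1}y\le\xi^n/2+(2y)^n$, as one sees by comparing $\xi$ with $2y$. Hence
\[
 \Delta(\lambda^{n-1}V)\le-U\xi^n+C_nU\xi^{n-1}\frac{U^2}{S^2}
 \le-\frac12U\xi^n+(2C_n)^n\,\frac{U^{2n+1}}{S^{2n}} .
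\]
Since $S+\Lambda\le U\le2K(S+\Lambda)$, this proves (\ref{rare1}).

Outside $G$, some chunk has $1\le S_i<\mu$, so $\mu=\lambda/\rho$ and $\lambda/S_i^2\ge\rho^2/\lambda$. Summing (\ref{rare1}) over $i$ therefore gives (\ref{rare2}).
\end{IEEEproof}

An intermediate peer wastes a clock ring exactly when the sampled peer lacks every chunk that it lacks. We control this for all sets of missing chunks simultaneously, using the familiar log-sum-exp approximation to a maximum. Fix integers $2\le a\le b\le k-1$. For a set $J$ of $a$ chunks, let $N_J$ be the number of peers of deficit at most $b$ that lack every chunk of $J$. Put
\[ N_{a,b}=\max_{|J|=a}N_J,\qquad H(x)=x\log(ek/x). \]
The function $H$ is increasing on $(0,k]$, with $H(x)\ge x$ there, and $\log\binom ka\le H(a)$.

\begin{lem}\label{sets}
For every $\theta>0$,
\[ N_{a,b}\one_G\preceq\frac{H(a)}\theta+3(1+\theta)\,\frac ba\,\frac\lambda\mu\,S . \]
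\end{lem}
\begin{IEEEproof}
With all sums taken over sets of $a$ chunks, define
\[
 \Phi=\log\Biggl(\binom ka^{-1}\sum_Je^{\theta N_J}\Biggr),\qquad
 w_J=\frac{e^{\theta N_J}}{\sum_{J'}e^{\theta N_{J'}}},\qquad
 \bar N=\sum_Jw_JN_J .
\]
Then $0\le\Phi\le\theta S$. The entropy of $(w_J)$ is at most $\log\binom ka$, so
\begin{equation}\label{entropy}
 \theta\bar N=\log\sum_Je^{\theta N_J}+\sum_Jw_J\log w_J\ge\theta N_{a,b}-H(a).
\end{equation}

We compute the drift of $S\Phi$. Arrivals and departures change no $N_J$. Hence arrivals contribute at most $\lambda\theta S$, and departures at most $0$. All other transitions preserve $S$. A download by a peer of deficit $b+1$ raises each $N_J$ by at most one, and so raises $\Phi$ by at most $\theta$. Downloads at larger deficits have no effect.

A download by a peer of deficit between $2$ and $b$ lowers $N_J$ by one for the sets $J$ in some family $\mathcal D$, and leaves the others unchanged. It changes $\Phi$ by
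\[
 \log\Bigl(1-(1-e^{-\theta})\sum_{J\in\mathcal D}w_J\Bigr)\le-(1-e^{-\theta})\sum_{J\in\mathcal D}w_J .
\]
Every peer counted by $N_J$ is intermediate, and it downloads each $i\in J$ at rate at least $S_i/(bS)$. So $N_J$ decreases at rate at least $N_JaM/(bS)$. Altogether,
\[ \Delta(S\Phi)\le\theta S(\lambda+r_{b+1})-(1-e^{-\theta})\frac ab\,M\bar N . \]
By Lemma \ref{flux} and the inequality $\theta/(1-e^{-\theta})\le1+\theta$, we get $M\bar N\preceq3(1+\theta)(b/a)\lambda S$. Finally, (\ref{entropy}) gives $N_{a,b}\one_G\le H(a)/\theta+M\bar N/\mu$.
\end{IEEEproof}

\begin{lem}\label{middle}
For an integer $2\le A\le k$, let $B_{<A}$ be the number of intermediate peers of deficit less than $A$. For every $\eta>0$,
\[
 B_{<A}\one_G\preceq C\rho(\log k)S+C\sqrt{\frac{H(A)}k}\left(\eta S+\frac{\lambda k}\eta\right).
\]
\end{lem}
\begin{IEEEproof}
Let $a\in\{2,4,8,\dots\}$ with $a<A$, and put $b=\min(2a-1,k-1)$. Let $D_a$ be the number of peers with deficit in $[a,b]$, and let $\tilde r_a=\sum_{j=a}^br_j$ be their total download rate. Lemma \ref{flux} gives $\tilde r_a\preceq a\lambda$.

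For one of these peers $u$, choose a set $J$ of $a$ chunks that $u$ lacks. At least $D_a-N_{a,b}$ peers hold a chunk of $J$, and $u$ downloads whenever it samples one of them. Hence $S\tilde r_a\ge D_a(D_a-N_{a,b})^+$. For every $\gamma>0$ it follows that
\[ D_a\le N_{a,b}+\sqrt{S\tilde r_a}\le N_{a,b}+\gamma S+\tilde r_a/\gamma . \]
Apply Lemma \ref{sets} with $\theta=\gamma/\lambda$. Since $b/a\le2$, $(1+\theta)\lambda/\mu\le\rho+\gamma$ and $a\le H(a)$,
\[ D_a\one_G\preceq(6\rho+7\gamma)S+2\lambda H(a)/\gamma . \]
With $\gamma=\eta\sqrt{H(a)/k}$ this becomes
\[ D_a\one_G\preceq6\rho S+\sqrt{H(a)/k}\,\bigl(7\eta S+2\lambda k/\eta\bigr). \]
We now sum over the at most $\log_2k$ values of $a$, using $B_{<A}\le\sum_aD_a$. As $H$ is increasing and $H(2^{-\ell}A)\le2^{-\ell}(1+\ell)H(A)$,
\[
 \sum_a\sqrt{H(a)}\le\sqrt{H(A)}\sum_{\ell\ge0}2^{-\ell/2}\sqrt{1+\ell}\le C\sqrt{H(A)} .
\]
\end{IEEEproof}

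We can now combine the lemmas.

\begin{thm}\label{main}
There is an absolute constant $C$ with the following property. For all $k\ge2$ and $\lambda>0$, the common chunk protocol admits a function $L\ge0$ such that
\[ \Delta L\le-S/2\quad\text{whenever}\quad S\ge C(1+\lambda k). \]
The process is positive recurrent, and $k\le W\le Ck$.
\end{thm}
\begin{IEEEproof}
Let $\eta\in(0,1]$ and $\rho=\eta^3k^{-1/4}$. Then $\rho^{1/3}\le\eta$, $\rho\log k\le C\eta$ and $\mu\le\eta^{-3}\Lambda$. Lemma \ref{ends}, and Lemma \ref{middle} with $A=k$, give
\[ S\one_G\preceq C\eta S+C\eta^{-3}\Lambda . \]
If $S\ge\eta^{-7}\lambda k$, then $(\rho^2(S+\Lambda)/\lambda)^2\ge k/\eta$. So (\ref{rare2}) with $n=2$ gives
\[ S\one_{G^c}\preceq\eta^{-7}\lambda k+C\eta h_2 . \]
The constants $C$ here do not depend on $\eta$. Add the two relations, and fix $\eta$ to be an absolute constant so small that the total coefficient of $S$ on the right is at most $1/2$. By the definition of $\preceq$, there is then a function $L\ge0$ with
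\begin{equation}\label{drift}
 \Delta L\le-S+C\bigl(\Lambda+\Lambda^5S^{-4}\bigr)
\end{equation}
in every state. Since $\Lambda^5S^{-4}\le\Lambda$ for $S\ge\Lambda$, this proves the drift assertion. Positive recurrence follows from Theorem \ref{foster}(a).

Every peer whose clock has rung fewer than $k$ times is still present. These peers form an $M/G/\infty$ queue with mean service time $k$. In the steady state, $S$ therefore stochastically dominates $1+Z$, where $Z$ is Poisson with mean $\lambda k$. For each integer $j\ge1$,
\[
 \E S^{-j}\le j!\,\E\frac1{(Z+1)\cdots(Z+j)}\le\frac{j!}{(\lambda k)^j}.
\]
Together with $S\ge1$, this gives $\E S^{-j}\le C_j\Lambda^{-j}$. Applying Theorem \ref{foster}(b) to (\ref{drift}), we obtain
\begin{equation}\label{means}
 \E S\le C\Lambda,\qquad\text{and hence}\qquad\E h_n\le C_n\Lambda .
\end{equation}

If $\lambda k\ge1$, then (\ref{means}) gives $W\le Ck$ at once. Suppose that $\lambda k<1$. An intermediate peer downloads whenever it samples the seed, so by (\ref{endrates})
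\[ r\ge B/S+(S_0/S)^3+(T/S)^3/72 . \]
When $S\ge2$, one of $B,S_0,T$ is at least $S/6$, so $r$ is bounded below by a positive absolute constant. Thus $S-1\le CSr$ in every state. Lemma \ref{flux} and (\ref{means}) now give $\E[S-1]\le C\lambda k\,\E S\le C\lambda k$.
\end{IEEEproof}

Once the order of $\E S$ is known, the same lemmas with other parameters give the leading constant.

\begin{thm}\label{sharp}
For every $\epsilon>0$, and all $k\ge2$ and $\lambda>0$, the common chunk protocol satisfies
\[ k\le W\le k+C_\epsilon k^\epsilon\left(k^{5/6}+k^{3/4}\lambda^{-1/2}\right). \]
In particular, $W\le k+C_\epsilon k^{5/6+\epsilon}$ whenever $\lambda\ge k^{-1/6}$.
\end{thm}
\begin{IEEEproof}
We may assume that $\epsilon\le1/2$. If $k<4$ or $\lambda<k^{-1/2}$, the bound follows from Theorem \ref{main}. So let $k\ge4$ and $\lambda\ge k^{-1/2}$, in which case $\Lambda\le2\lambda k$. Take
\[ \rho=k^{-1/2+\epsilon},\qquad a=\lceil k^{2/3}\rceil\in[2,k-1],\qquad N=N_{a,k-1}. \]

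Let $u$ be an intermediate peer of deficit at least $a$, and choose a set $J$ of $a$ chunks that it lacks. The seed and all terminal peers hold a chunk of $J$, and so do all but at most $N$ intermediate peers. Hence $u$ downloads at rate at least $1-(S_0+N)/S$. Summing over such peers gives $B-B_{<a}\le r+S_0+N$. Therefore
\begin{equation}\label{split}
 S-1\le r+S\one_{G^c}+(2S_0+T)\one_G+B_{<a}\one_G+N\one_G .
\end{equation}
We bound the means of these five terms, using Theorem \ref{foster}(b) and (\ref{means}) each time.
\begin{itemize}
\item By Lemma \ref{flux}, $\E r\le\lambda k$.
\item We have $\rho^2(S+\Lambda)/\lambda\ge k^{2\epsilon}$. So (\ref{rare2}) with $n=\lceil1/\epsilon\rceil$ gives $\E[S\one_{G^c}]\le C_nk^{-1}\E h_n\le C_\epsilon\lambda$.
\item Since $\mu\le\lambda k^{1/2}$, Lemma \ref{ends} gives $\E[(2S_0+T)\one_G]\le C\lambda k^{5/6+\epsilon}$.
\item Since $H(a)\le2k^{2/3}\log(ek)$, Lemma \ref{middle} with $A=a$ and $\eta=1$ gives $\E[B_{<a}\one_G]\le C_\epsilon\lambda k^{5/6+\epsilon}$.
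\item Lemma \ref{sets} with $\theta=\lambda^{-1/2}k^{-1/12}$ gives
\[
 \E[N\one_G]\le\frac{H(a)}\theta+C(1+\theta)\lambda k^{5/6+\epsilon}
 \le C_\epsilon k^\epsilon\bigl(\lambda k^{5/6}+\lambda^{1/2}k^{3/4}\bigr).
\]
\end{itemize}
Substitute these bounds in (\ref{split}) and divide by $\lambda$.
\end{IEEEproof}

\section{Performance}\label{performance}
It was pointed out in \cite{OAN} that the strict departure rule might cause substantial delay. Theorem \ref{sharp} shows that, for $\lambda\ge k^{-1/6}$, all sources of waiting together cost a vanishing fraction of the download time as $k$ grows.

\subsection{Individual sojourn times}
Let $\sigma$ be the sojourn time of a peer that arrives in the steady state, and let $\sigma_0$ be the time until its clock rings for the $k$th time. Then $\sigma\ge\sigma_0$, and $\sigma_0$ has mean and variance $k$. Hence
\[ \E|\sigma-k|\le\E[\sigma-\sigma_0]+\E|\sigma_0-k|\le W-k+\sqrt k . \]
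By Theorem \ref{sharp}, $\sigma/k\to1$ in mean as $k\to\infty$, uniformly over $\lambda\ge k^{-1/6}$. In this range, all but a vanishing fraction of the peers finish in time $(1+o(1))k$.

\subsection{$m$-sampling}
In a variant proposed in \cite{OAN}, a terminal peer draws $m\ge3$ samples and applies the same test to them. Theorems \ref{main} and \ref{sharp} remain true for this variant, with constants that also depend on $m$.

To see this, note that the departure rule entered our estimates in two places. The first is the lower bound on $r_1$ in (\ref{endrates}). It persists, because the test is passed whenever the first three samples pass it. The second is the rate at which holders of chunk $i$ depart in Lemma \ref{rare}. There the factor $3p^2$ becomes $\binom m2p^2$, which changes only the constant in (\ref{claim}). So for $\lambda\ge k^{-1/6}$, a fixed choice of $m$ can affect only the lower order terms of $W$.

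\subsection{Dropping the rare match rule}
For long enough files, the rule for the first chunk is not needed. Suppose that empty peers behave like intermediate ones, drawing one sample and taking a uniformly chosen match. Then Theorems \ref{main} and \ref{sharp} hold for all $k\ge k_2$, where $k_2$ is the (very large) absolute constant obtained by setting $n=2$ in the proof of Lemma \ref{rare}.

Indeed, we now have $r_k\ge S_0M/S$, which implies the first bound in (\ref{endrates}). An empty peer still downloads chunk $i$ at rate at least $p/k$. The only other use of the rare match rule was in the third case in the proof of Lemma \ref{rare}, and only for $k<k_n$. That lemma therefore holds whenever $k\ge k_n$. Theorem \ref{main} uses it only with $n=2$. Theorem \ref{sharp} follows as before when $k\ge k_n$ for $n=\lceil1/\epsilon\rceil$, and it follows from Theorem \ref{main} when $k_2\le k<k_n$.

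\section{Conclusions}
With three samples per decision, no memory and a single seed, the common chunk protocol keeps the mean sojourn time of non-altruistic peers within an absolute constant factor of the optimum, for every file size and every arrival rate. For $\lambda\ge k^{-1/6}$ the factor tends to one as the number of chunks grows. In this range, knowledge of global chunk counts cannot improve the leading term.

We do not claim that the exponent $5/6$ is sharp, and our bounds do not identify the leading constant when $\lambda$ is of order $k^{-1/2}$ or smaller. It also remains to find constants small enough to be useful for files of practical size.

\begin{thebibliography}{10}
\bibitem{HZ} B.~Hajek and J.~Zhu, ``The missing piece syndrome in peer-to-peer communication,'' \emph{Stochastic Systems}, vol.~1, 2011; arXiv:1002.3493.
\bibitem{ZH} J.~Zhu and B.~Hajek, ``Stability of a peer-to-peer communication system,'' \emph{IEEE Trans. Inform. Theory}, vol.~58, 2012; arXiv:1110.2753.
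\bibitem{MV} L.~Massouli\'e and M.~Vojnovi\'c, ``Coupon replication systems,'' in \emph{Proc. ACM SIGMETRICS}, 2005, pp.~2--13.
\bibitem{Re} H.~Reittu, ``A stable random-contact algorithm for peer-to-peer file sharing,'' in \emph{Proc. 4th Int. Workshop on Self-Organizing Systems}, 2009, pp.~185--192.
\bibitem{NRE} I.~Norros, H.~Reittu and T.~Eirola, ``On the stability of two-chunk file-sharing systems,'' \emph{Queueing Systems}, vol.~67, pp.~183--206, 2011.
\bibitem{OAN} B.~O\u{g}uz, V.~Anantharam and I.~Norros, ``Stable, scalable, decentralized P2P file sharing with non-altruistic peers,'' arXiv:1107.3166, 2011.
\bibitem{OAN2} B.~O\u{g}uz, V.~Anantharam and I.~Norros, ``Stable distributed P2P protocols based on random peer sampling,'' \emph{IEEE/ACM Trans. Networking}, vol.~23, 2015.
\bibitem{RPS} V.~Reddyvari, P.~Parag and S.~Shakkottai, ``Mode-suppression: A simple, stable and scalable chunk-sharing algorithm for P2P networks,'' arXiv:1904.04191, 2019.
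\bibitem{KMS} N.~Khan, M.~Moharrami and V.~Subramanian, ``Rarest-first with probabilistic-mode-suppression,'' arXiv:2211.00213, 2022.
\bibitem{MT} S.~P.~Meyn and R.~L.~Tweedie, ``Stability of Markovian processes III: Foster--Lyapunov criteria for continuous-time processes,'' \emph{Adv. Appl. Probab.}, vol.~25, pp.~518--548, 1993.
\end{thebibliography}

\end{document}
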